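\documentclass[1p]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Robust Single Machine Makespan Scheduling over Projected Polytopes:
A Cube-Root Threshold for the Regret under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bachtler, Krumke and Le minimize the maximum makespan regret of $n$ jobs on one
machine in time $O(n\log n)$ when the release dates lie in a budgeted
uncertainty set. We determine how far this extends to polytopes given by $D$
linear inequalities in the release dates and auxiliary variables. Under the
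randomized Exponential Time Hypothesis (ETH), no polynomial time algorithm has
approximation ratio $o(n^{1/3}/\log n)$, even for unit jobs. A randomized
polynomial time algorithm achieves ratio $O(n^{1/3}\log^3 D)$, which matches
this bound on the hard instances up to logarithmic factors. For polytopes given
without auxiliary variables, we exclude ratio $n^{o(1)}$ under the same
hypothesis, and every constant ratio unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Minimizing the makespan of jobs with release dates on one machine is among the
simplest problems of scheduling theory: it is solved by sorting. Often,
however, the sequence has to be fixed before the release dates are known.
Robust optimization then judges a sequence by its largest makespan over a set
of scenarios (absolute criterion), or by its largest loss against the best
sequence in hindsight (regret criterion). General references
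are~\cite{Bental09,Kouvelis97}.

Bachtler, Krumke and Le~\cite{BKL20} showed that robustness costs nothing in
asymptotic running time if a budget limits either the total delay or the number
of delayed jobs. Both criteria are then optimized in time $O(n\log n)$. Their
first uncertainty set is a very simple polytope. Other polytopes arise when
release dates are correlated, for instance through common suppliers. The result
for the absolute criterion carries over to all of them once the latest release
dates have been computed. The result for the regret uses that one job can be as
late as possible while all others are as early as possible, and correlation
destroys this property.

This paper shows what remains possible for the regret. We consider polytopes
given by $D$ linear inequalities that may contain auxiliary variables, as in
the usual descriptions of $\ell_1$-balls, factor models and convex hulls.
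Assuming randomized ETH, no polynomial time algorithm finds a schedule whose
regret is within a factor $o(n^{1/3}/\log n)$ of the optimum
(Theorem~\ref{thm:eth}). The hard instances have unit jobs and $D\le n^K$,
where the constant $K$ depends on the exponent of the running time to be
excluded. We also give a randomized polynomial time algorithm with ratio
$O(n^{1/3}\log^3D)$ for arbitrary processing times (Theorem~\ref{thm:alg}), so
the exponent $1/3$ is exact in this model. Without auxiliary variables our
lower bounds are weaker, and we do not determine the best ratio: it is not
$n^{o(1)}$ under randomized ETH, and not constant unless
$\mathrm{NP}=\mathrm{RP}$ (Theorems~\ref{thm:eth} and~\ref{thm:const}).

Most earlier work on regret concerns independent intervals. In that setting,
several bottleneck and maximum lateness problems are solvable in polynomial
time~\cite{Averbakh00,Brauner17,Kasperski05}. Tractable problems with linear
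costs admit a $2$-approximation~\cite{KZ06}, and constant lower bounds appear
in~\cite{KZ26}. Regret under ellipsoidal uncertainty is studied
in~\cite{Chassein17}, and recoverable robust scheduling under polyhedral
uncertainty in~\cite{Bold20}. We know of no published approximation guarantee
or inapproximability bound for the problem of~\cite{BKL20} over general
polytopes.

The usual way to exclude all ratios for a regret problem is to show that a
solution of regret zero is hard to find. This works for interval release dates
on unrelated machines~\cite{Lawrynowicz21}. It is not available here, since our
algorithm finds such a schedule whenever one exists. Hardness of nonconcave
maximization over a polytope~\cite{Bellare95,Brieden02} does not suffice
either. We need instances in which one hidden schedule is nearly optimal in
\emph{every} scenario.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:lower} proves
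the lower bounds, and Section~\ref{sec:upper} presents the algorithm.

\section{Notation and the Polyhedral Framework}
\label{sec:notation}

The jobs $\mathcal J=\{1,\dots,n\}$ have rational processing times $p_j>0$. We
write $p(S)=\sum_{j\in S}p_j$, and likewise for other vectors. The all-ones
vector is $\one$, and $\one_S$ is the indicator vector of $S$. For a
permutation $\pi$, let $P_j(\pi)$ be the total processing time of $j$ and all
jobs after it. The makespan of $\pi$ and the optimal makespan under release
dates $r$ are
\begin{align*}
 C_{\max}(\pi,r)=\max_{j}\bigl(r_j+P_j(\pi)\bigr),\qquad
 M(r)=\min_\pi C_{\max}(\pi,r).
\end{align*}
We use these formulas for all $r\in\mathbb R^n$. Both functions are monotone
in~$r$, and adding $T\one$ to $r$ adds $T$ to their values. The Earliest
Release Date (ERD) rule attains $M(r)$, and
\begin{align}\label{eq:M}
 M(r)=\max_{\emptyset\ne S\subseteq\mathcal J}
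 \Bigl(\min_{j\in S}r_j+p(S)\Bigr).
\end{align}
Indeed, in any schedule the first job $j$ of $S$ has $P_j(\pi)\ge p(S)$, and in
an ERD schedule each term $r_j+P_j(\pi)$ is the term of a suffix $S$.

The uncertainty set is a \emph{projected polytope}
\begin{align*}
 U=\{\,r\in\mathbb R^n : Ar+A'u\le b\text{ for some }u\,\}.
\end{align*}
The system is rational, is part of the input, has $D$ inequalities, and has a
nonempty bounded solution set. In particular $D>n$. The entries of $u$ are the
\emph{auxiliary variables}. Robust Regret $1|r_j|C_{\max}$ asks for a
permutation minimizing
\begin{align*}
 R(\pi)=\max_{r\in U}\bigl(C_{\max}(\pi,r)-M(r)\bigr).
\end{align*}
The minimum is denoted by $\OPT$. An algorithm has \emph{ratio} $\rho$ if it
returns a schedule with $R(\pi)\le\rho\cdot\OPT$ with probability at
least~$2/3$. It need not compute $R(\pi)$.

Let $\delta_j=\max_{r\in U}(r_j-M(r))$. Exchanging two maxima gives
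\begin{align}\label{eq:delta}
 R(\pi)=C_{\max}(\pi,\delta),\qquad \OPT=M(\delta).
\end{align}
Hence sorting by $\delta$ is optimal. This is the rule of~\cite{BKL20}, where
each $\delta_j$ is attained in a known scenario. For general polytopes, the
difficulty lies in finding~$\delta$.

Randomized ETH states that, for some $\varepsilon>0$, no bounded-error
algorithm decides 3-SAT with $N$ variables in time $O(2^{\varepsilon N})$. By
\emph{Unique 3-SAT} we mean the task of finding the satisfying assignment of a
3-CNF formula that has exactly one. We use two known results.
\begin{enumerate}[(F1)]
\item Under randomized ETH there is an $\varepsilon>0$ such that Unique 3-SAT
has no randomized algorithm with running time
$O(2^{\varepsilon N})$~\cite{Calabro08}.
\item If Unique 3-SAT has a randomized polynomial time algorithm, then
$\mathrm{NP}=\mathrm{RP}$~\cite{Valiant86}.
\end{enumerate}

\section{Lower Bounds for the Robust Regret Criterion}
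\label{sec:lower}

All hard instances have the following form. Let $X\subseteq[0,1]^E$ be a
projected polytope whose coordinates are partitioned into nonempty
\emph{groups} $E_1,\dots,E_m$. The instance $I(X)$ has one unit job for each
$e\in E$. Each $x\in X$ defines the scenario
\begin{align*}
 r_e=2+|E_1|+\dots+|E_{g-1}|-x_e\qquad(e\in E_g).
\end{align*}
The \emph{leader} of a group in a schedule is the first job of that group. Put
\begin{align*}
 f(x)=\min_{g}\max_{e\in E_g}x_e .
\end{align*}

\begin{lemma}\label{lem:gadget}
The instance $I(X)$ has the following properties.
\begin{enumerate}[(a)]
\item If $e$ is a leader in $\pi$, then $R(\pi)\ge f(x)-x_e$ for all $x\in X$.
\item If there are jobs $a_g\in E_g$ with $f(x)\le x_{a_g}+\eta$ for all $g$
and all $x\in X$, then $\OPT\le\eta$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $T=|E|+2$, let $r$ be the scenario of $x$, and let $e_g$ be the leader of
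$E_g$ in $\pi$. Consider the first job $e$ of $E_g\cup\dots\cup E_m$ in $\pi$.
If $e=e_g$, then $r_e+P_e(\pi)\ge T-x_{e_g}$. Otherwise $e$ belongs to a later
group, and $r_e+P_e(\pi)\ge T$. Thus
\begin{align*}
 C_{\max}(\pi,r)\ge T-\min_g x_{e_g}.
\end{align*}
Equality holds if $\pi$ processes $E_1,\dots,E_m$ one after another, because
every job that is not a leader then has $r_e+P_e(\pi)\le T-1$. Choosing the
best leaders gives $M(r)=T-f(x)$. This proves (a), and choosing the leaders
$a_g$ proves~(b). \qed
\end{pf}

Auxiliary variables with values in $[0,1]$ can be turned into jobs. We put all
of them into one new group, together with a coordinate fixed to $1$ that serves
as its job $a_g$. This changes neither $f$ nor the hypothesis of~(b), and the
new instance has no auxiliary variables. We call it the \emph{expanded
instance}.

Our polytopes are Sherali--Adams relaxations~\cite{Sherali90}. Consider
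variables with finite domains, and constraints on at most three variables each.
A \emph{local distribution} $\mu$ of level $t$ assigns to every set $S$ of at
most $t$ variables a probability distribution on those assignments of $S$ that
satisfy all constraints within $S$. These distributions must have consistent
marginals. Hence $\mu[\mathcal A]$ is well defined for each event $\mathcal A$
that depends on at most $t$ variables. The local distributions of level $t$
form a polytope, and each solution of the constraints gives a $0/1$ point of
it. If $\mathcal A$ depends on $s$ variables and $\mu[\mathcal A]>0$, then
conditioning on $\mathcal A$ gives a local distribution of level $t-s$.

Let $\varphi$ be a uniquely satisfiable 3-CNF formula with $N$ variables. Fix a
constant $d\ge2$ that is a power of two, and set
\begin{align*}
 k=\Bigl\lceil \frac{N}{d^2(d+3)}\Bigr\rceil,\qquad q=2^k,\qquad Q=q^{d+3}.
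\end{align*}
We assume that $N$ is large in terms of $d$, so that $q\ge d$. Let $\F$ be the
field with $Q$ elements, written as bit strings. After padding $\varphi$ with
variables that are forced to be zero, its assignments are the matrices
$W\in\F^{d\times d}$. Let $W^*$ be the satisfying one. Choose distinct
$\omega_1,\dots,\omega_q\in\F$ and define the row vectors
$v_i=(1,\omega_i,\dots,\omega_i^{d-1})$. Any $d$ of them are linearly
independent.

For $i\in[q]=\{1,\dots,q\}$ we introduce a variable $Y_i$ that stands for the
row vector $v_iW$. For each column vector $\gamma\in\F^d$ we introduce a
variable $Z_\gamma$ that stands for $W\gamma$. All domains are $\F^d$. The
constraints are
\begin{align}\label{eq:cross}
 Y_i\gamma=v_iZ_\gamma\qquad(i\in[q],\ \gamma\in\F^d)
\end{align}
and the clauses of $\varphi$. A clause is read as a constraint on at most three
of the variables $Z_{\mathbf e_1},\dots,Z_{\mathbf e_d}$, where the
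$\mathbf e_j$ are the unit vectors. The next lemma shows that excluding the
correct value of any one variable $Y_i$ forces some such variable to be widely
spread. Its proof uses the fingerprints of Freivalds~\cite{Freivalds77}.

\begin{lemma}\label{lem:spread}
Let $\nu$ be a local distribution of level $4$ with
$\nu[Y_{i_0}=v_{i_0}W^*]=0$ for some $i_0$. Then there is an $i\in[q]$ with
$\nu[Y_i=y]\le d/q$ for all $y\in\F^d$.
\end{lemma}

\begin{pf}
First, every local distribution $\nu'$ of level $3$ with
$\nu'[Y_{i_0}=v_{i_0}W^*]=0$ satisfies
\begin{align}\label{eq:far}
 \sum_{j=1}^d\nu'[Z_{\mathbf e_j}\ne W\mathbf e_j]\ge1
 \qquad\text{for all }W\in\F^{d\times d}.
\end{align}
For $W\ne W^*$, this follows from a clause that $W$ violates. For $W=W^*$, the
$j$th term is at least $\nu'[Y_{i_0}\mathbf e_j\ne v_{i_0}W^*\mathbf e_j]$
by~\eqref{eq:cross}, and these numbers sum to at least one.

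Let $y_i$ be a most likely value of $Y_i$ under $\nu$. A nonzero row vector
annihilates exactly a $1/Q$ fraction of all $\gamma$. We can therefore fix
$\gamma$ such that
\begin{align}\label{eq:finger}
 \sum_{i=1}^q\nu[Y_i\ne y_i,\ Y_i\gamma=y_i\gamma]\le q/Q .
\end{align}
For $J\subseteq[q]$ with $|J|=d$, let $\mathcal A_J$ be the event that
$v_iZ_\gamma=y_i\gamma$ for all $i\in J$. It depends on the single variable
$Z_\gamma$. Let $W_J$ be the matrix with $v_iW_J=y_i$ for all $i\in J$.

Suppose that $\nu[\mathcal A_J]>0$, and let $\nu'$ be $\nu$ conditioned on
$\mathcal A_J$. For every $j$,
\begin{align*}
 \nu'[Z_{\mathbf e_j}\ne W_J\mathbf e_j]
 \le\sum_{i\in J}\nu'[v_iZ_{\mathbf e_j}\ne y_i\mathbf e_j]
 \le\sum_{i\in J}\nu'[Y_i\ne y_i]
 \le\frac{q}{Q\,\nu[\mathcal A_J]}.
\end{align*}
The first step uses linear independence, the second uses~\eqref{eq:cross}, and
the third uses \eqref{eq:cross} and~\eqref{eq:finger}. By~\eqref{eq:far} we get
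$\nu[\mathcal A_J]\le dq/Q$.

Now count the indices $i$ with $v_iZ_\gamma=y_i\gamma$. This count is a
function of $Z_\gamma$, and it is at most $d-1$ unless some $\mathcal A_J$
occurs. Taking its expectation gives
\begin{align*}
 \sum_{i=1}^q\nu[Y_i=y_i]\le\sum_{i=1}^q\nu[v_iZ_\gamma=y_i\gamma]
 \le d-1+q\cdot q^d\cdot\frac{dq}{Q}\le d .
\end{align*}
Some term on the left is thus at most $d/q$. \qed
\end{pf}

One job for each value of each $Y_i$ would be far too many. We compress the
values by random functions, as in the standard existence proof for randomness
extractors (see~\cite{Vadhan12}). Put $\eta=d(d+7)k/q$.

\begin{lemma}\label{lem:hash}
Let $\psi_1,\dots,\psi_q\colon\F^d\to[q]$ be independent uniformly random
functions. With probability $1-o(1)$ as $N\to\infty$, the following holds.
\begin{enumerate}[(a)]
\item The map $y\mapsto(\psi_1(y),\dots,\psi_q(y))$ is injective.
\item For every random variable $Y$ in $\F^d$ whose point probabilities are at
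most $d/q$, there is a $j$ with $\Pr[\psi_j(Y)=z]\le\eta$ for all $z\in[q]$.
\end{enumerate}
\end{lemma}

\begin{pf}
Property (a) fails with probability at most $Q^{2d}q^{-q}=o(1)$.

For (b), fix $S\subseteq\F^d$ of size $q/d$ and $z_1,\dots,z_q\in[q]$. Let $H$
count the pairs $(y,j)\in S\times[q]$ with $\psi_j(y)=z_j$. Then
$\E\,2^H=(1+1/q)^{q|S|}\le2^{2q}$. There are at most $Q^qq^q=2^{q(d+4)k}$
choices of $S,z_1,\dots,z_q$. By Markov's inequality and a union bound, with
probability at least $1-2^{-q}$ all of them satisfy
\begin{align*}
 H\le q(d+4)k+3q\le q(d+7)k .
\end{align*}
The distribution of $Y$ is a convex combination of uniform distributions on
sets of size $q/d$. Hence $\sum_j\Pr[\psi_j(Y)=z_j]\le d(d+7)k=q\eta$ for all
$z_1,\dots,z_q$. Taking each $z_j$ to be a most likely value of $\psi_j(Y)$
proves~(b). \qed
\end{pf}

\begin{theorem}\label{thm:eth}
Assume randomized ETH. For every $c\ge1$ there is a $K$ such that no randomized
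algorithm for Robust Regret $1|r_j|C_{\max}$ with running time $O(|I|^c)$,
where $|I|$ is the input length, achieves either of the following for all
large~$n$:
\begin{enumerate}[(a)]
\item ratio $n^{1/3}/(K\log n)$ on instances with unit jobs and $D\le n^K$,
auxiliary variables being allowed;
\item ratio $n^{1/K}$ on instances with unit jobs and no auxiliary variables.
\end{enumerate}
\end{theorem}

\begin{pf}
Draw the functions $\psi_j$ and assume that they satisfy Lemma~\ref{lem:hash}.
Let $X$ consist of the vectors
\begin{align*}
 x_{i,j,z}=\mu[\psi_j(Y_i)=z]\qquad(i,j,z\in[q]),
\end{align*}
where $\mu$ ranges over the local distributions of level $5$. The probabilities
in $\mu$ are the auxiliary variables. There is one group for each pair $(i,j)$,
and we call its job $a_{i,j}=(i,j,\psi_j(v_iW^*))$ \emph{correct}.

The instance $I(X)$ has $n=q^3$ jobs. The constraint system has $q+Q^d$
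variables with $Q^d$ values each. So $I(X)$ and its expanded instance can be
written down, without knowing $W^*$, in time
\begin{align}\label{eq:size}
 Q^{O(d)}=2^{O(N/d)}=n^{O(d^2)},
\end{align}
with absolute constants in the exponents.

We claim that $\OPT\le\eta$. Let $x\in X$ come from $\mu$, fix a group
$(i_0,j_0)$, and let $\theta=\mu[Y_{i_0}=v_{i_0}W^*]$. The correct job of this
group has coordinate at least $\theta$. By Lemma~\ref{lem:gadget}(b) it
suffices to show that $f(x)\le\theta+\eta$. This is clear if $\theta=1$.
Otherwise let $\nu$ be $\mu$ conditioned on $Y_{i_0}\ne v_{i_0}W^*$.
Lemmas~\ref{lem:spread} and~\ref{lem:hash}(b) give a group $(i,j)$ such that,
for all $z$,
\begin{align*}
 x_{i,j,z}\le\theta+(1-\theta)\,\nu[\psi_j(Y_i)=z]\le\theta+\eta .
\end{align*}
This proves the claim.

The matrix $W^*$ yields a point $x^*\in X$ that is $1$ on the correct jobs and
$0$ elsewhere. Thus $f(x^*)=1$. By Lemma~\ref{lem:gadget}(a), all leaders of a
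schedule with regret below $1$ are correct. From such a schedule we recover
each $v_iW^*$ by searching $\F^d$, using Lemma~\ref{lem:hash}(a). We then
obtain $W^*$ by solving a linear system.

An algorithm with ratio below
\begin{align*}
 \frac1\eta=\frac{3\,n^{1/3}}{d(d+7)\log_2n}
\end{align*}
therefore solves Unique 3-SAT in time $2^{O(cN/d)}$. For $d$ large in terms
of~$c$ this contradicts (F1). Choosing $K$ large in terms of $d$ proves~(a).
The same argument applies to the expanded instance. By~\eqref{eq:size} it has
$n'=n^{O(d^2)}$ jobs, so $(n')^{1/K}<1/\eta$ for $K$ large in terms of $d$.
This proves~(b). \qed
\end{pf}

Constant ratios can be excluded under a weaker assumption.

\begin{theorem}\label{thm:const}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm for
Robust Regret $1|r_j|C_{\max}$ has constant ratio, even for unit jobs and
without auxiliary variables.
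\end{theorem}

\begin{pf}
Let $\varphi$ have the unique satisfying assignment $a$. Fix an integer
$L\ge2$, and put $\ell=\lceil\log_{3/2}L\rceil$ and $t_s=1+sL\ell$ for
$s=0,\dots,L$. Let $\mu$ range over the local distributions of level $t_L+3$
for the variables and clauses of $\varphi$. For each $s$ and each nonempty set
$S$ of at most $t_s$ variables, form a group $(s,S)$ with the coordinates
\begin{align*}
 x_{s,S,b}=\tfrac12\bigl(\mu[S=b]+s/L\bigr)\qquad(b\in\{0,1\}^S).
\end{align*}
The expanded instance has polynomial size. We show that
$f(x)\le x_{s,S,a|_S}+1/L$ for every group. For $s=L$ this holds because the
groups with $s=0$ give $f(x)\le1/2$.

Let $s<L$. Starting from $S'=S$, we enlarge $S'$ in $\ell$ rounds. Call an
assignment of $S'$ \emph{wrong} if it differs from $a$ on $S$. In each round,
fewer than $L$ wrong assignments have probability above $1/L$. Condition on one
of them, and round every variable to a most likely value. The result differs
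from $a$, so it violates a clause. Some variable of this clause differs from
its rounded value with conditional probability at least $1/3$. Both of its
values then have conditional probability at most $2/3$. We add one such
variable to $S'$ for each of these wrong assignments.

After $i$ rounds, every wrong assignment has probability at most
$\max\{1/L,(2/3)^i\}$. At the end $|S'|\le t_{s+1}$, and every assignment of
$S'$ has probability at most $\mu[S=a|_S]+1/L$. The group $(s+1,S')$ now gives
\begin{align*}
 f(x)\le\tfrac12\bigl(\mu[S=a|_S]+1/L+(s+1)/L\bigr)=x_{s,S,a|_S}+1/L .
\end{align*}
Thus $\OPT\le1/L$. The point given by $a$ has $f=1/2$, and its incorrect
coordinates with $s=0$ vanish. By Lemma~\ref{lem:gadget}(a), the leaders of any
schedule with regret below $1/2$ reveal $a$. Hence (F2) excludes every ratio
below $L/2$. \qed
\end{pf}

These theorems concern finding a schedule. The optimal value behaves
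differently and cannot be approximated at all, unless
$\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:zero}
Deciding whether $\OPT=0$ is coNP-hard.
\end{proposition}

\begin{pf}
Take a formula with three distinct variables in each clause. For each variable
form a group of three coordinates: one fixed to $2/3$, and two nonnegative ones
for the literals, summing to $1$. Require the literals of each clause to sum to
at least $1$. If $f(x)>2/3$, then the literals of value above $2/3$ satisfy the
formula. So an unsatisfiable formula gives $\OPT=0$ by
Lemma~\ref{lem:gadget}(b). If the formula is satisfiable, then a fixed
coordinate as leader causes regret at least $1/3$ at a satisfying assignment. A
literal as leader causes regret at least $1/6$ at the point where all literals
equal $1/2$. \qed
\end{pf}

\section{A Matching Algorithm for the Robust Regret Criterion}
\label{sec:upper}

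By~\eqref{eq:delta}, it suffices to estimate $\delta$ with an additive error
proportional to $\OPT$. We improve lower estimates step by step. Each step
needs a scenario in which enough work is released early near every bottleneck
of the current schedule. The first two lemmas solve this covering problem.

For a set $E$ that is partitioned into groups $G$ and has weights
$w_e\in(0,1]$, define
\begin{align*}
 F(B)=\sum_G\min\{1,w(B\cap G)\},\qquad
 \hat F(x)=\int_0^1F(\{e:x_e\ge\theta\})\,d\theta
\end{align*}
for $B\subseteq E$ and $x\in[0,1]^E$. Let $L\ge1$, and let $x'\in[0,1]^E$
satisfy $\sum_{e\in G}w_ex'_e\le L$ for all groups. Then
\begin{align}\label{eq:level}
 \sum_ew_ex'_ex_e
 =\int_0^1\sum_G\ \sum_{e\in G:\,x_e\ge\theta}w_ex'_e\,d\theta
 \le L\,\hat F(x).
\end{align}

To find a point with large $\hat F$, we maximize sparse random objectives. If
the optima are small, the dual solutions that certify this lead to a better
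objective. Viewing dual solutions as a nonnegative factorization is due to
Yannakakis~\cite{Yannakakis91}. Treating the factors as densities of high
entropy is an idea from lower bounds on the size of linear
programs~\cite{Chan16}, which we use here algorithmically.

\begin{lemma}\label{lem:core}
Let $1\le m\le n<D$ and $\beta=m/(16n)$. Let $E$, with $|E|\le n$, consist of
at most $m$ groups of size at most $2n/m$, and let $w_e\in[2\beta,1]$. Let
$X\subseteq[0,1]^E$ be a projected polytope given by at most $D$ inequalities,
such that $\sum_{e\in G}w_ex_e\le1$ for all $x\in X$ and all groups. Suppose
that $X$ contains a $0/1$ vector $x^*$ with $\sum_ew_ex^*_e\ge m/8$. Then a
point $x\in X$ with
\begin{align*}
 \hat F(x)=\Omega\Bigl(\frac{m}{n^{1/3}\log D}\Bigr)
\end{align*}
can be found in randomized polynomial time.
\end{lemma}

\begin{pf}
Put $t=m/\lceil n^{1/3}\rceil$ and $\varepsilon=1/(512n)$. Let $V$ be a random
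vector with independent entries, where $V_e=w_e$ with probability $\beta/w_e$
and $V_e=0$ otherwise. Call $V$ \emph{low} if $\max_{x\in X}\ip Vx\le t$. We
give a procedure for each of two cases. The algorithm runs both and returns the
point with the largest value of $\hat F$.

\emph{Case 1: $V$ is low with probability at most $1-\varepsilon$.}
Every group has $\E V(G)\le1/8$, and so
$\E\exp(V(G))\le\exp(2\,\E V(G))\le2$. Let $L=\ln(4n/\varepsilon)$. The
probability that some group has $V(G)>L$ is at most $\varepsilon/2$. With high
probability, polynomially many samples therefore contain a $V$ that is not low
and has $V(G)\le L$ for all groups. We maximize $\ip Vx$ over $X$ for each
sample. Applying~\eqref{eq:level} with $x'_e=V_e/w_e$ shows that one of the
maximizers has $\hat F(x)\ge t/L$.

\emph{Case 2: $V$ is low with probability above $1-\varepsilon$.}
Consider the slacks of the inequalities as functions of the feasible points
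$(x,u)$. Discard those that vanish identically, and scale the others to have
maximum~$1$. Call them $s_1,s_2,\dots$, and add $s_0=1$. For low $V$, linear
programming duality gives multipliers $\lambda_i(V)\ge0$ with
\begin{align}\label{eq:dual}
 t-\ip Vx=\sum_i\lambda_i(V)\,s_i(x,u)\qquad\text{for all feasible }(x,u).
\end{align}
We compute them by a fixed deterministic algorithm, and put $\lambda_i(V)=0$ if
$V$ is not low. Evaluating~\eqref{eq:dual} where $s_i=1$ shows that
$\lambda_i(V)\le t$. Define
\begin{align*}
 \Lambda_i=\E\,\lambda_i(V),\qquad
 g_i=\E\bigl[\lambda_i(V)(\beta\one-V)\bigr].
\end{align*}

We first show that some $g_i$ is correlated with $x^*$. Let $s_i^*\in[0,1]$ be
the slacks at a feasible point $(x^*,u^*)$, and let $T=\ip{\beta\one-V}{x^*}$.
Then $\E T=0$ and
\begin{align*}
 \E\bigl[T\,(t-\ip V{x^*})\bigr]=\E T^2
 =\sum_e x^*_e\,\beta(w_e-\beta)\ge\frac{\beta m}{16}.
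\end{align*}
Both $|T|$ and $|t-\ip V{x^*}|$ are at most $m$. So the vectors $V$ that are
not low contribute at most $\varepsilon m^2=\beta m/32$ to the left-hand side.
Now~\eqref{eq:dual} yields
\begin{align*}
 \sum_is_i^*\ip{g_i}{x^*}\ge\frac{\beta m}{32},\qquad
 \sum_is_i^*\Lambda_i\le t .
\end{align*}
Since also $\sum_is_i^*\le D+1$, some index $i$ satisfies
\begin{align}\label{eq:index}
 \ip{g_i}{x^*}\ge a\Lambda_i+\zeta,\qquad\text{where }
 a=\frac{\beta m}{64\,t},\quad\zeta=\frac{\beta m}{64(D+1)}.
\end{align}
From $\ip{g_i}{x^*}\le m\Lambda_i$ we get $\Lambda_i\ge\zeta/m$. Hence
$\lambda_i(V)/\Lambda_i\le\exp(\sigma)$ for all $V$, where
$\sigma=\ln(1024\,n(D+1))$.

The procedure estimates every vector $g_i$ to within $\zeta/2$ in the
$\ell_1$-norm. By Hoeffding's inequality, polynomially many samples suffice
with high probability. It then maximizes each estimate over $X$. Let $x$ be the
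maximizer for the index in~\eqref{eq:index}. Then $\ip{g_i}x\ge a\Lambda_i$.

It remains to bound $\hat F(x)$. Write $\|x\|^2=\sum_ew_ex_e^2$. We have
$\E V_e=\beta$, $\E V_e^2=\beta w_e$, and $\exp(-y)\le1-y+y^2/2$ for $y\ge0$.
By independence, for $\omega>0$,
\begin{align*}
 \E\exp\bigl(\omega\ip{\beta\one-V}x\bigr)
 \le\exp\bigl(\omega^2\beta\|x\|^2/2\bigr).
\end{align*}
Jensen's inequality for the probability density $\lambda_i(V)/\Lambda_i$ gives
\begin{align*}
 \omega a\le\frac{\omega\ip{g_i}x}{\Lambda_i}
 \le\ln\E\Bigl[\frac{\lambda_i(V)}{\Lambda_i}
       \exp\bigl(\omega\ip{\beta\one-V}x\bigr)\Bigr]
 \le\sigma+\frac{\omega^2\beta\|x\|^2}{2}.
\end{align*}
Take $\omega=2\sigma/a$, and apply~\eqref{eq:level} with $x'=x$ and $L=1$. We
obtain
\begin{align*}
 \hat F(x)\ge\|x\|^2\ge\frac{a^2}{2\sigma\beta}
 =\Omega\Bigl(\frac{m^3}{\sigma nt^2}\Bigr)
 =\Omega\Bigl(\frac m{n^{1/3}\log D}\Bigr),
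\end{align*}
as required. \qed
\end{pf}

Repetition makes the failure probability exponentially small. We call this
lemma only polynomially often, so from now on we assume that all calls succeed.

\begin{lemma}\label{lem:cover}
Let $Z\subseteq[0,1]^n$ be a projected polytope given by $O(D)$ inequalities,
where $D>n$, such that $0\le z'\le z\in Z$ implies $z'\in Z$. Let disjoint
groups $G\subseteq[n]$ and weights $w\in(0,1]^n$ be given. Suppose that some
set $B^*$ satisfies $\one_{B^*}\in Z$ and $w(B^*\cap G)\ge1$ for all groups.
Then one can find in randomized polynomial time a set $B$ with
$\one_B/\alpha\in Z$ and $w(B\cap G)\ge1/2$ for all groups. Here
$\alpha=O(n^{1/3}\log^3D)$ is an integer depending only on $n$ and $D$.
\end{lemma}

\begin{pf}
Start with $B=\emptyset$. Call a group \emph{open} while $w(B\cap G)<1/2$, and
suppose that $m\ge1$ groups are open. At least $m/2$ of them have size at most
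$2n/m$. Let $E$ consist of those elements of these small open groups that lie
outside $B$ and have weight at least $m/(8n)$. In each small open group,
$B^*\cap E$ has weight at least $1-1/2-1/4=1/4$. A minimal subset of weight at
least $1/4$ has weight at most $1$. Thus Lemma~\ref{lem:core} applies to the
points of $Z$ that vanish outside $E$ and satisfy $\sum_{e\in G}w_ex_e\le1$ for
all groups. It returns $x\in Z$ with $\hat F(x)\ge m/\alpha_0$, where
$1\le\alpha_0=O(n^{1/3}\log D)$.

Choose $\theta\in(0,1]$ to maximize $\theta F(B')$, where
$B'=\{e\in E:x_e\ge\theta\}$. Only the coordinates of $x$ need to be tried.
Splitting the integral $\hat F(x)$ at $1/(2\alpha_0)$ and using $F\le m$ gives
\begin{align*}
 \frac m{\alpha_0}\le\frac m{2\alpha_0}+\theta F(B')\ln(2\alpha_0).
\end{align*}
So $1/\theta\le\alpha_1F(B')/m$ with $\alpha_1=2\alpha_0\ln(2\alpha_0)$. We add
$B'$ to $B$ and repeat until no group is open. This takes at most $n$
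iterations.

Let $\Phi=\sum_{G\text{ open}}(1-w(B\cap G))\le m$. An iteration decreases
$\Phi$ by at least $F(B')/2$, say to $\Phi'$. Hence
$1/\theta\le2\alpha_1(\Phi-\Phi')/\Phi$. Initially $\Phi\le n$, and $\Phi>1/2$
as long as a group is open. We bound $(\Phi-\Phi')/\Phi$ by $\ln(\Phi/\Phi')$
in all iterations but the last, and by $1$ in the last. The numbers $1/\theta$
therefore sum to at most
\begin{align*}
 \alpha=\lceil2\alpha_1(1+\ln(2n))\rceil=O(n^{1/3}\log^3D).
\end{align*}
Average the points $x$ of all iterations with weights proportional to
$1/\theta$. The result lies in $Z$ and is at least $\one_B/\alpha$. \qed
\end{pf}

We return to scheduling. Let $\kappa=21\alpha+9$, with $\alpha$ as in
Lemma~\ref{lem:cover}.

\begin{lemma}\label{lem:improve}
Let a vector $\ell$, a job $j$ and a number $\Delta>0$ be given, and put
$h=\kappa\Delta$. Suppose that
\begin{align*}
 \ell\le\delta\le\ell+h\one,\qquad \OPT\le\Delta,\qquad
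 \delta_j\ge\ell_j+h-\Delta .
\end{align*}
Then a scenario $r\in U$ with $r_j-M(r)\ge\ell_j+\Delta$ can be found in
randomized polynomial time.
\end{lemma}

\begin{pf}
Let $Z$ be the set of all $z\in[0,1]^n$ for which there is a vector
$y=r-T\one$, with $r\in U$ and $T\in\mathbb R$, such that
\begin{align}\label{eq:Z}
 y\le0,\qquad y_j\ge\ell_j+h-\Delta,\qquad y\le\ell+h\one-(h-9\Delta)z .
\end{align}
This system is bounded and has $D+O(n)$ inequalities. Decreasing $z$ within
$[0,1]^n$ preserves feasibility.

For $\tau\in\{\ell_1,\dots,\ell_n\}$ let $S_\tau=\{i:\ell_i\ge\tau\}$. By
\eqref{eq:M} and~\eqref{eq:delta},
\begin{align}\label{eq:load}
 \tau+p(S_\tau)\le M(\ell)\le M(\delta)\le\Delta .
\end{align}
Call $\tau$ \emph{tight} if $\tau+p(S_\tau)>-2\Delta$ and
$p(S_\tau)\ge6\Delta$. Let $\tau_1$ be the largest tight value, and let
$\tau_{g+1}$ be the largest tight value not exceeding $\tau_g-9\Delta$, as long
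as these exist. The groups
\begin{align*}
 G_g=\{\,i:\tau_g\le\ell_i<\tau_g+9\Delta\,\}
\end{align*}
are disjoint, and every tight $\tau$ satisfies $\tau\le\tau_g<\tau+9\Delta$ for
some $g$. We use the weights $w_i=\min\{1,p_i/(6\Delta)\}$.

We check the hypothesis of Lemma~\ref{lem:cover}. Let $\pi^*$ be an optimal
schedule and $P_i=P_i(\pi^*)$. Then $\delta_i+P_i\le\Delta$ for all $i$
by~\eqref{eq:delta}. Put $B^*=\{i:\ell_i+P_i\ge-8\Delta\}$. Let $r^*$ attain
$\delta_j$, and let $y^*=r^*-M(r^*)\one$. Then $y^*\le0$, $y^*_j=\delta_j$ and
$y^*\le\delta\le\ell+h\one$. For $i\in B^*$ we also have
$y^*_i\le\Delta-P_i\le\ell_i+9\Delta$. Hence $\one_{B^*}\in Z$.

Next fix $g$, list $S_{\tau_g}$ in the order of $\pi^*$, and take the shortest
initial segment with total processing time at least $6\Delta$. It has weight at
least~$1$. Each of its jobs $i$ has
\begin{align*}
 P_i>p(S_{\tau_g})-6\Delta>-\tau_g-8\Delta .
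\end{align*}
It follows that $\ell_i+P_i>-8\Delta$ and
$\ell_i\le\Delta-P_i<\tau_g+9\Delta$. So the segment lies in $B^*\cap G_g$, as
needed.

Lemma~\ref{lem:cover} returns a set $B$ with $p(B\cap G_g)\ge3\Delta$ for all
$g$. We solve~\eqref{eq:Z} for $z=\one_B/\alpha$ and obtain $r$ and $y$ with
$y\le\ell+h\one$ and
\begin{align*}
 y_i\le\ell_i+h-21\Delta\qquad(i\in B).
\end{align*}
We claim that $M(y)\le h-2\Delta$. By~\eqref{eq:M} we have to bound
$v(S)=\min_{i\in S}y_i+p(S)$ for every nonempty set $S$. Let
$\tau=\min_{i\in S}\ell_i$. Then $S\subseteq S_\tau$ and
$\min_{i\in S}y_i\le\min\{0,\tau+h\}$.

If $\tau$ is not tight, then either
$v(S)\le\tau+h+p(S_\tau)\le h-2\Delta$, or $v(S)<6\Delta\le h-2\Delta$. If
$\tau$ is tight, choose $g$ with $\tau\le\tau_g<\tau+9\Delta$, so that
$G_g\subseteq S_\tau$. When $S$ contains a job $i\in B\cap G_g$, we have
$\ell_i<\tau+18\Delta$ and thus $y_i\le\tau+h-3\Delta$. When it does not, we
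have $p(S)\le p(S_\tau)-3\Delta$. In both situations~\eqref{eq:load} gives
\begin{align*}
 v(S)\le\tau+p(S_\tau)+h-3\Delta\le h-2\Delta .
\end{align*}
This proves the claim. Finally, $r_j-M(r)=y_j-M(y)\ge\ell_j+\Delta$. \qed
\end{pf}

\begin{theorem}\label{thm:alg}
Robust Regret $1|r_j|C_{\max}$ over a projected polytope with $D$ inequalities
has a randomized polynomial time algorithm with ratio $O(n^{1/3}\log^3D)$.
\end{theorem}

\begin{pf}
Each regret $R(\pi)$ is the maximum, over all jobs $j$ and permutations $\pi'$,
of the values of the linear programs
\begin{align*}
 \max\{\,r_j+P_j(\pi)-T : r\in U,\ T\ge r_i+P_i(\pi')\text{ for all }i\,\}.
\end{align*}
These values have polynomially bounded encoding length. So we can compute a
number $\varepsilon>0$ of polynomial encoding length that is smaller than every
positive regret.

Choose any $r^0\in U$ and set $\ell=r^0-M(r^0)\one$. Set $h=2H+1$, where $H$ is
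the largest range of a coordinate on $U$. Since $M$ varies by at most $H$
on~$U$, we have $\ell\le\delta\le\ell+h\one$. While $h>\varepsilon$, perform
the following round.
\begin{enumerate}[(i)]
\item Put $\Delta=h/\kappa$. Run the procedure of Lemma~\ref{lem:improve} for
every job $j$, abandoning it if it fails or exceeds its time bound. Mark $j$ if
it returns some $r\in U$ with $r_j-M(r)\ge\ell_j+\Delta$.
\item Increase $\ell_j$ by $\Delta$ for all marked jobs, and decrease $h$
by~$\Delta$.
\end{enumerate}
At the end, output the ERD schedule $\pi$ for $\ell$. Each round multiplies $h$
by $1-1/\kappa$. The number of rounds and all encoding lengths are therefore
polynomial.

The vector $\ell$ never decreases, and the test in (i) ensures that
$\ell\le\delta$ throughout. A round with $\Delta\ge\OPT$ also preserves
$\delta\le\ell+h\one$. Indeed, $\ell_j+h$ does not change for a marked job, and
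an unmarked job has $\delta_j<\ell_j+h-\Delta$ by Lemma~\ref{lem:improve}. If
some round has $\Delta<\OPT$, then the first such round starts with
$\delta\le\ell+h\one$ and $h<\kappa\OPT$. In all cases the final vector
satisfies $\delta\le\ell+\max\{\kappa\OPT,\varepsilon\}\one$.
By~\eqref{eq:delta},
\begin{align*}
 R(\pi)=C_{\max}(\pi,\delta)
 &\le M(\ell)+\max\{\kappa\OPT,\varepsilon\}\\
 &\le\OPT+\max\{\kappa\OPT,\varepsilon\}.
\end{align*}
If $\OPT>0$, then $\varepsilon<\OPT$ and $R(\pi)\le(\kappa+1)\OPT$. If
$\OPT=0$, then $R(\pi)\le\varepsilon$, which forces $R(\pi)=0$. \qed
\end{pf}

In particular, a schedule that is optimal in every scenario can be found in
randomized polynomial time whenever it exists, although its existence is
coNP-hard to decide by Proposition~\ref{prop:zero}. The instances of
Theorem~\ref{thm:eth}(a) have $\log D=O(\log n)$, so the two bounds combine as
follows.

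\begin{corollary}
Robust Regret $1|r_j|C_{\max}$ over projected polytopes can be approximated
within $O(n^{1/3}\log^3D)$ in randomized polynomial time. Under randomized ETH,
no randomized polynomial time algorithm has ratio
$O(n^{1/3-\varepsilon}\log^cD)$ for any constants $\varepsilon>0$ and $c$.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{Averbakh00} I.~Averbakh, Minmax regret solutions for minimax
optimization problems with uncertainty, Oper. Res. Lett. 27 (2000) 57--65.

\bibitem{BKL20} O.~Bachtler, S.O.~Krumke, H.M.~Le, Robust single machine
makespan scheduling with release date uncertainty, arXiv:2007.13453 (2020).

\bibitem{Bellare95} M.~Bellare, P.~Rogaway, The complexity of approximating a
nonlinear program, Math. Program. 69 (1995) 429--441.

\bibitem{Bental09} A.~Ben-Tal, L.~El~Ghaoui, A.~Nemirovski, Robust
Optimization, Princeton University Press, 2009.

\bibitem{Bold20} M.~Bold, M.~Goerigk, Recoverable robust single machine
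scheduling with polyhedral uncertainty, arXiv:2011.06284 (2020).

\bibitem{Brauner17} N.~Brauner, G.~Finke, Y.~Shafransky, Lawler's minmax cost
problem under uncertainty, J. Comb. Optim. 34 (2017) 31--46.

\bibitem{Brieden02} A.~Brieden, Geometric optimization problems likely not
contained in APX, Discrete Comput. Geom. 28 (2002) 201--209.

\bibitem{Calabro08} C.~Calabro, R.~Impagliazzo, V.~Kabanets, R.~Paturi, The
complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs, J. Comput.
System Sci. 74 (2008) 386--393.

\bibitem{Chan16} S.O.~Chan, J.R.~Lee, P.~Raghavendra, D.~Steurer, Approximate
constraint satisfaction requires large LP relaxations, arXiv:1309.0563 (2013).

\bibitem{Chassein17} A.~Chassein, M.~Goerigk, Min-max regret problems with
ellipsoidal uncertainty sets, arXiv:1606.01180 (2016).

\bibitem{Freivalds77} R.~Freivalds, Probabilistic machines can use less running
time, in: Proc. IFIP Congress, 1977, pp. 839--842.

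\bibitem{Kasperski05} A.~Kasperski, Minimizing maximal regret in the single
machine sequencing problem with maximum lateness criterion, Oper. Res. Lett. 33
(2005) 431--436.

\bibitem{KZ06} A.~Kasperski, P.~Zieli\'nski, An approximation algorithm for
interval data minmax regret combinatorial optimization problems, Inform.
Process. Lett. 97 (2006) 177--180.

\bibitem{KZ26} A.~Kasperski, P.~Zieli\'nski, Inapproximability of minmax regret
optimization problems with interval costs, arXiv:2612.24935 (2026).

\bibitem{Kouvelis97} P.~Kouvelis, G.~Yu, Robust Discrete Optimization and Its
Applications, Kluwer, 1997.

\bibitem{Lawrynowicz21} M.~{\L}awrynowicz, J.~J\'ozefczyk, Robust unrelated
parallel machine scheduling problem with interval release dates,
arXiv:2107.09745 (2021).

\bibitem{Sherali90} H.D.~Sherali, W.P.~Adams, A hierarchy of relaxations
between the continuous and convex hull representations for zero-one programming
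problems, SIAM J. Discrete Math. 3 (1990) 411--430.

\bibitem{Vadhan12} S.P.~Vadhan, Pseudorandomness, Found. Trends Theor. Comput.
Sci. 7 (2012) 1--336.

\bibitem{Valiant86} L.G.~Valiant, V.V.~Vazirani, NP is as easy as detecting
unique solutions, Theoret. Comput. Sci. 47 (1986) 85--93.

\bibitem{Yannakakis91} M.~Yannakakis, Expressing combinatorial optimization
problems by linear programs, J. Comput. System Sci. 43 (1991) 441--466.

\end{thebibliography}

\end{document}
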